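# Strong Convergence of Mann Sequences with Arbitrary Weights for Finitely Many Resolvents on Algebraic Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Mann-type scheme formed by iterated convex combinations of the resolvents of finitely many proper lower semicontinuous convex functions with a common minimizer. The space is a closed convex subset, with all distances less than $\pi/2$, of an algebraic spherical building, such as the flag complex of a finite-dimensional vector space over any commutative field. If the resolvent parameters are bounded away from zero, the sequence converges in the metric for every choice of weights in $[0,1]$. A parallel theorem holds on algebraic Euclidean buildings. In particular, on these spaces, projections onto finitely many closed convex sets with a common point converge strongly in whatever order they are applied. No compactness or regularity is assumed. The corresponding statement in Hilbert space is false.

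**Keywords:** geodesic space; building; resolvent; common minimizer; unrestricted product; strong convergence

## 1. Introduction

This paper concerns the approximation of a common minimizer of convex functions $f^0,\dots,f^N$ on a geodesic space by means of their resolvents $T_n^0,\dots,T_n^N$. Kasahara and Kimura [1] combined these operators two at a time in the Mann-type scheme

$$U_n^N=T_n^N,\qquad U_n^l=\sigma_n^lT_n^l\oplus(1-\sigma_n^l)U_n^{l+1},\qquad x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_n^0x_n, \tag{1}$$

where $l=0,\dots,N-1$. They proved Δ-convergence in complete CAT(1) spaces with all distances less than $\pi/2$, assuming that the weights $\alpha_n,\sigma_n^l$ stay in an interval $[a,1-a]$ with $a>0$. We ask when the convergence is strong, that is, in the metric, and when the restriction on the weights can be removed. With weights in $\{0,1\}$, the scheme includes every product of the operators in every order.

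In Euclidean space, Aharoni and Censor [2] proved convergence for projections with variable weights, assuming only that each set receives infinite total weight. In Hilbert space, Amemiya and Ando [3] showed that unrestricted products of finitely many orthogonal projections converge weakly. The question of strong convergence was answered negatively by Paszkiewicz [4], and Kopecká and Müller [5] gave a counterexample with three subspaces. For convex sets, Dye and Reich [6] obtained weak convergence with three sets; the general case is discussed by Borodin and Kopecká [7]. Strong convergence also fails for one resolvent [8], for two alternating projections [9], and for averaged projections [10].

In CAT(0) spaces, Δ-convergence was proved for the proximal point algorithm by Bačák [11], for alternating projections by Bačák, Searston, and Sims [12], and for cyclic and stochastic proximal splitting by Pischke [13]. The strong convergence theorems for such methods in CAT(κ) spaces assume compactness or a regularity condition on the problem; see [12,14–16]. These works use the operators on a fixed schedule or sample them independently.

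We prove that both restrictions disappear on a large class of spaces that are not locally compact. We call them *algebraic buildings* (Definition 1). Their closed convex subsets include the spherical buildings of split semisimple groups over every commutative field $\mathbb F$, the Bruhat–Tits buildings of $\mathrm{SL}_n(\mathbb F((t)))$, and all finite products of simplicial trees. In the spherical case, under the remaining hypotheses of [1], the sequence (1) converges strongly for all weights in $[0,1]$ (Theorem 1). Theorem 2 is the Euclidean counterpart. Thus the question of Amemiya and Ando has a positive answer on these spaces, even for general closed convex sets (Theorem 3).

With arbitrary weights, the usual estimates do not provide even a subsequence that is minimizing for all the functions at once. We construct a Lyapunov function instead. It is a sum of Dirichlet energies of finite graphs, as used for discrete harmonic maps [17], with the boundary vertices placed at far apart terms of the sequence. Its monotonicity rests on an exchange of iterated limits, in the spirit of the stable spaces of Krivine and Maurey [18], which we derive from the Zariski topology. Its strictness rests on results of Kleiner [19] and Balser and Lytchak [20] on dimension. The function need not be continuous under weak limits, and we handle this by an argument of Cantor–Bendixson type on the dimension of varieties.

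## 2. Preliminaries

We refer to [21] for CAT(κ) spaces. The point $\alpha x\oplus(1-\alpha)y$ lies on the geodesic $[x,y]$ at distance $(1-\alpha)d(x,y)$ from $x$.

Let $f\colon X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex. If $X$ is a complete CAT(1) space with all distances less than $\pi/2$, the resolvent of Kimura and Kohsaka [22] is the single-valued mapping

$$R_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\tan d(x,y)\sin d(x,y)\}.$$

If $X$ is a complete CAT(0) space, the Jost–Mayer resolvent [23,24] is defined with $d(x,y)^2/2$ as the second term.

For the scheme (1), put $\sigma_n^N=1$ and

$$w_n^k=(1-\alpha_n)\sigma_n^k\prod_{l<k}(1-\sigma_n^l),\qquad r_n^k=d(x_n,T_n^kx_n).$$

Then every real-valued convex function $\phi$ satisfies

$$\phi(x_{n+1})\le\phi(x_n)+\sum_{k=0}^Nw_n^k\bigl(\phi(T_n^kx_n)-\phi(x_n)\bigr). \tag{2}$$

In a complete CAT(0) space $(H,\rho)$, the metric is jointly convex. The metric projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive, and

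$$\rho(x,P_Sx)^2+\rho(P_Sx,y)^2\le\rho(x,y)^2\qquad(x\in H,\ y\in S). \tag{3}$$

The *dimension* of a CAT(1) space $K$ is the supremum of the topological dimensions of its compact subsets. We write $\Sigma_qK$ for the completed space of directions at $q$, which is again CAT(1).

**Lemma 1** (Kimura–Satô [25])**.** *Let $x,y,z$ be points of a CAT(1) space forming a triangle of perimeter less than $2\pi$. Put $\ell=d(x,y)$. Then, for $\sigma\in[0,1]$,*

$$\cos d(\sigma x\oplus(1-\sigma)y,z)\sin\ell\ge\cos d(x,z)\sin(\sigma\ell)+\cos d(y,z)\sin((1-\sigma)\ell).$$

**Lemma 2** (Kleiner [19, Theorems A and B], Balser–Lytchak [20, Lemma 3.1])**.**

(i) *Let $K$ be a complete CAT(1) space of finite dimension $e\ge1$. Then every $\Sigma_qK$ has dimension at most $e-1$, and some $\Sigma_qK$ contains an isometric copy of the unit sphere $\mathbb S^{e-1}$.*

(ii) *If a complete CAT(1) space of dimension $n$ contains an isometric copy $S$ of $\mathbb S^n$, then each of its points has distance at least $\pi$ from some point of $S$.*

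By a *building* $B$ we mean a spherical building of finite positive dimension or a discrete Euclidean building of finite dimension, with its standard metric. It is a complete CAT(1) or CAT(0) space, respectively. Its apartments are unit spheres or Euclidean spaces. Each chamber $c$ is an isometric copy of a compact model chamber $\Theta$, which is a simplex or a product of simplices. We write $c\theta$ for the point of $c$ corresponding to $\theta\in\Theta$. This point determines $\theta$, called its *type*.

Let $\delta(c,c')$ denote the Weyl distance between chambers. We use the following standard facts; see [21, Appendix to Chapter II.10] and [26].

- **(B1)** The continuous function $(\theta,\theta')\mapsto d(c\theta,c'\theta')$ depends only on $\delta(c,c')$. On a bounded set of chambers, $\delta$ takes finitely many values.
- **(B2)** Every direction at a point of $B$ is tangent to a segment contained in a chamber.
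- **(B3)** If an apartment $A$ contains a chamber $c$, there is a retraction of $B$ onto $A$ that preserves types and preserves distances from the points of $c$.

**Definition 1.** A building $B$ is *algebraic* if there is an uncountable algebraically closed field $\mathbb K$ with the following property. Every bounded subset of $B$ is covered by a bounded set $Y$ of chambers which has the structure of an algebraic variety over $\mathbb K$, possibly reducible, such that each level set of $\delta$ is constructible in $Y\times Y$.

**Example 1.** The spherical building of a semisimple group $G$ over $\mathbb K$ is algebraic. Here $Y$ is the flag variety, and the level sets of $\delta$ are the $G$-orbits in $Y\times Y$. For $G=\mathrm{SL}_n$, the chambers are the complete flags of $\mathbb K^n$, and $\delta$ records the dimensions of the intersections of their members.

**Example 2.** The Bruhat–Tits building of $\mathrm{SL}_n(\mathbb K((t)))$ is algebraic. Its chambers are periodic chains $(\Lambda_i)$ of $\mathbb K[[t]]$-lattices, indexed so that $\Lambda_0$ has the volume of the standard lattice $\Lambda$. The chains with $t^M\Lambda\subset\Lambda_0\subset t^{-M}\Lambda$ form a projective variety. On it, $\delta$ is determined by finitely many of the numbers $\dim\Lambda_i/(\Lambda_i\cap\Lambda_j')$. Finite products of these buildings are also algebraic.

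Every commutative field $\mathbb F$ is contained in such a field $\mathbb K$. Extension of scalars maps apartments isometrically onto apartments. It therefore embeds the building of a split semisimple group over $\mathbb F$, or that of $\mathrm{SL}_n(\mathbb F((t)))$, as a closed convex subset of an algebraic building. In the spherical case, convexity refers to pairs of points at distance less than $\pi$. Taking $n=2$ and $\mathbb K$ large in Example 2, we also obtain all finite products of trees with unit edges.

We use the following facts about varieties over $\mathbb K$. The Zariski topology is Noetherian, and products of irreducible varieties are irreducible. Projections of constructible sets are constructible, by Chevalley's theorem. If an irreducible variety is partitioned into finitely many constructible sets, one of them contains a dense open set. Since $\mathbb K$ is uncountable, countably many dense open subsets of an irreducible variety have a common point.

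Given an ultrafilter, we say that a statement holds for *almost all* indices if the set on which it holds belongs to the ultrafilter.

## 3. Lemmas for Sequences in an Algebraic Building

Throughout this section, $B$ is an algebraic building and $D\subset B$ is a closed ball with center $z$. If $B$ is spherical, the radius of $D$ is less than $\pi/2$. We fix a variety $Y$ of chambers covering $D$, as in Definition 1.

We associate with $B$ a complete CAT(0) space $(H,\rho)$. If $B$ is Euclidean, then $H=B$. If $B$ is spherical, then $H$ is its Euclidean cone, with

$$\rho(sx,s'x')^2=s^2+s'^2-2ss'\cos d(x,x'),$$

and we identify $B$ with the unit sphere of $H$; see [21, II.3.14]. The cone over a segment of length less than $\pi$ is a flat convex sector.

A *network* consists of finitely many nodes $0,1,\dots,M$ and rational weights $b_{uv}\ge0$. The nodes $0,\dots,m$, for some $1\le m\le M$, are its *terminals*. A *configuration* assigns a point $p_u\in H$ to each node, and its *energy* is $\sum_{u<v}b_{uv}\rho(p_u,p_v)^2$. The *energy function* $E(y_0,\dots,y_m)$ is the infimum of the energies of the configurations with $p_i=y_i$ for $i\le m$. There are countably many energy functions, and their class is closed under permutation of the variables.

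**Lemma 3.** *Every energy function $E$ is convex in each variable and Lipschitz on bounded sets. If $T\colon H\to H$ is nonexpansive, then*

$$E(Ty_0,\dots,Ty_m)\le E(y_0,\dots,y_m).$$

*If the $y_i$ lie in a closed convex set $Q$, the infimum may be taken over configurations in $Q$.*

**Proof.** Applying $T$ or $P_Q$ to all nodes does not increase the energy. This proves the last two assertions. Taking $Q$ to be a ball gives the Lipschitz property. The energy is jointly convex in all nodes, so its infimum over some of them is convex in the others. □

The next lemma shows that energies detect all iterated convex combinations.

**Lemma 4.** *Let $x,x',y_1,\dots,y_m\in D$. Suppose that*

$$E(x,y_1,\dots,y_m)=E(x',y_1,\dots,y_m)$$

*for every energy function of $m+1$ variables. Then $d(x,y)=d(x',y)$ for every $y$ in the closed convex hull of $y_1,\dots,y_m$ in $D$.*

**Proof.** Consider networks in which terminal $0$ has no edges and terminal $i$ is placed at $y_i$ for $i\ge1$. Call $y\in H$ *reachable* if, for every $\eta>0$, there are such a network, a node $v\neq0$, and $\tau>0$ with this property: every configuration whose energy is within $\tau$ of the infimum satisfies $\rho(p_v,y)\le\eta$. The reachable points form a closed set containing the $y_i$.

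Let $y,y'$ be reachable and let $\eta>0$. Choose corresponding networks and nodes $v,v'$, with a common $\tau$. Glue the networks along their terminals, adding the weights. The infimum $e$ for the glued network is the sum of the two infima. Join a new node $v''$ to $v$ and to $v'$ with weight $b>0$. The new infimum is at most $e+bC$, where $C=(\rho(y,y')+2\eta)^2$. Choose $b$ so that $b(C+\eta^2)\le\tau$.

Take a configuration within $b\eta^2$ of the new infimum. Its energy on the glued network is at most $e+\tau$, so $\rho(p_v,y)\le\eta$ and $\rho(p_{v'},y')\le\eta$. Let $p$ be the midpoint of $p_v$ and $p_{v'}$. By the CAT(0) inequality, moving $p_{v''}$ to $p$ lowers the energy by at least $2b\rho(p_{v''},p)^2$. Hence $\rho(p_{v''},p)\le\eta$, and $p_{v''}$ is within $2\eta$ of the midpoint of $y$ and $y'$. That midpoint is therefore reachable. It follows that every point of the closed convex hull $\widehat K$ of the $y_i$ in $H$ is reachable.

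Now let $y\in\widehat K$ and $\eta>0$. Choose a network, a node $v$, and $\tau$ as in the definition, and let $e$ be the infimum of its energy. Join terminal $0$ to $v$ with weight $b>0$, and denote the resulting energy function by $E_b$. For small $b$,

$$E_b(x',y_1,\dots,y_m)=E_b(x,y_1,\dots,y_m)\le e+b(\rho(x,y)+\eta)^2<e+\tau.$$

Nearly optimal configurations for the left side thus have $\rho(p_v,y)\le\eta$. The left side is therefore at least $e+b\max\{\rho(x',y)-\eta,0\}^2$, and so $\rho(x',y)\le\rho(x,y)+2\eta$. By symmetry, $\rho(x,\cdot)=\rho(x',\cdot)$ on $\widehat K$.

This settles the Euclidean case. In the spherical case, the set of $y\in D$ with $sy\in\widehat K$ for some $s>0$ is convex and contains the $y_i$. The formula for $\rho$ gives $d(x,\cdot)=d(x',\cdot)$ on this set and on its closure. □

**Lemma 5.** *Let $K\subset K'$ be nonempty closed convex subsets of $D$ of the same dimension. Let $x\in K'$ and $x'\in D$. If $d(x,y)=d(x',y)$ for all $y\in K$, then $x$ and $x'$ have the same type.*

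**Proof.** If $x\in K$, then $x'=x$. Otherwise, the common dimension $e$ is positive. By Lemma 2(i), there is $q\in K$ such that $\Sigma_qK$ contains $\mathbb S^{e-1}$, and then $\Sigma_qK'$ has dimension $e-1$. By Lemma 2(ii), some $\xi\in\Sigma_qK$ makes the angle $\pi$ with $[q,x]$.

The first variation formula gives $\angle_q(y,x)=\angle_q(y,x')$ for all $y\in K\setminus\{q\}$. Hence $\xi$ also makes the angle $\pi$ with $[q,x']$. By (B2), $\xi$ is tangent to a segment $[q,p]$ in a chamber $c$. If this segment is short enough, then

$$d(p,x)=d(p,q)+d(q,x)=d(p,q)+d(q,x')=d(p,x').$$

Apply the retraction of (B3). The images of $x$ and $x'$ lie on the extension of $[p,q]$ in the apartment, at the same distance beyond $q$, so they coincide. Since the retraction preserves types, the lemma follows. □

From now on, $\{x_n\}$ is a sequence in $D$. Write $x_n=c_n\theta_n$ with $c_n\in Y$. For a free ultrafilter $\omega$ on $\mathbb N$, put $\theta(\omega)=\lim_{n\to\omega}\theta_n$. Let $V(\omega)$ be the smallest Zariski closed subset of $Y$ that contains $c_n$ for almost all $n$. It exists because $Y$ is Noetherian, and it is irreducible because $\omega$ is an ultrafilter. By minimality, each nonempty open subset of $V(\omega)$ contains almost all $c_n$.

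**Lemma 6.** *Let $E$ be an energy function and let $V_0,\dots,V_m$ be irreducible closed subsets of $Y$. There are a dense open set $O\subset V_0\times\dots\times V_m$ and a continuous function $e$ on $\Theta^{m+1}$ with the following properties.*

(i) *If $(c^0,\dots,c^m)\in O$ and all the points $c^i\theta^i$ lie in $D$, then $E(c^0\theta^0,\dots,c^m\theta^m)=e(\theta^0,\dots,\theta^m)$.*

(ii) *If $V(\omega_i)=V_i$ for each $i$, then*

$$\lim_{n_0\to\omega_0}\cdots\lim_{n_m\to\omega_m}E(x_{n_0},\dots,x_{n_m})=e(\theta(\omega_0),\dots,\theta(\omega_m)),$$

*and the limits may be taken in any order.*

**Proof.** Suppose that the terminals lie in $D$. By Lemma 3, the other nodes may be restricted to points $s\,c\theta$ with $c\in Y$ and $\theta\in\Theta$. Here $s\in[0,1]$ in the spherical case, and $s$ is omitted in the Euclidean case.

Fix the matrix of Weyl distances between the chambers of all nodes. By (B1), the energy is then a continuous function of the parameters $s,\theta$, which range over a compact set. Minimizing over the parameters of the nonterminal nodes gives a continuous function of $(\theta^0,\dots,\theta^m)$. There are finitely many matrices, and $E$ is the minimum of these functions over the matrices realized by some extension of $(c^0,\dots,c^m)$.

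By Chevalley's theorem, the tuples $(c^0,\dots,c^m)$ for which a given matrix is realized form a constructible set. The set of realized matrices is therefore constant on a dense open set $O\subset V_0\times\dots\times V_m$. This proves (i).

The points of $V_0$ over which $O$ has a nonempty fiber form a nonempty open set, which contains almost all $c_{n_0}$. For each such $n_0$, repeat the argument with the fiber. We obtain $(c_{n_0},\dots,c_{n_m})\in O$ for almost all $n_0$, then almost all $n_1$, and so on. The same argument works in any order, so (ii) follows from (i) and the continuity of $e$. □

We denote the limit in (ii) by $E(\omega_0,\dots,\omega_m)$.

**Lemma 7.** *If $E(\omega',\omega,\dots,\omega)=E(\omega,\omega,\dots,\omega)$ for every energy function $E$, then $\theta(\omega')=\theta(\omega)$.*

**Proof.** Let $M=\dim B+2$. For $(c',c^1,\dots,c^M)\in V(\omega')\times V(\omega)^M$, put $x'=c'\theta(\omega')$ and $y_i=c^i\theta(\omega)$.

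The Weyl distance from a fixed chamber of $Y$ containing $z$ is constant on a dense open subset of $V(\omega)$. For $c^i$ in this subset, (B1) gives $d(z,y_i)=\lim_{n\to\omega}d(z,x_n)$, so $y_i\in D$. The same applies to $x'$. By Lemma 6, after imposing countably many further dense open conditions, we may choose the chambers so that also

$$E(x',y_1,\dots,y_m)=E(\omega',\omega,\dots,\omega)=E(\omega,\dots,\omega)=E(y_{m+1},y_1,\dots,y_m)$$

for all $1\le m<M$ and all energy functions of $m+1$ variables.

Let $K_m$ be the closed convex hull of $y_1,\dots,y_m$ in $D$. By the choice of $M$, we have $\dim K_m=\dim K_{m+1}$ for some $m<M$. By Lemma 4, $d(x',\cdot)=d(y_{m+1},\cdot)$ on $K_m$. Lemma 5 shows that $x'$ and $y_{m+1}$ have the same type. □

Let $C_E>0$ bound both $E$ and its Lipschitz constant on $D^{m+1}$ with the maximum metric. Choose $\gamma_E>0$ with $\sum_E\gamma_EC_E\le1$, and define

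$$\Psi(\omega)=\sum_E\gamma_EE(\omega,\dots,\omega)\in[0,1].$$

This will be our Lyapunov function.

We now state the conditions that the iterative sequences will satisfy. Let $g_0,\dots,g_N$ be nonnegative $1$-Lipschitz functions on the set $\{x_n:n\in\mathbb N\}$, and put

$$J(\omega)=\Bigl\{k:\lim_{n\to\omega}g_k(x_n)=0\Bigr\}.$$

For $J\subset\{0,\dots,N\}$, a *$J$-function* is a function on $H$ of the form

$$h(x)=\lim_{n_1\to\omega_1}\cdots\lim_{n_m\to\omega_m}E(x,x_{n_1},\dots,x_{n_m}), \tag{4}$$

where $E$ is an energy function and $J\subset J(\omega_i)$ for every $i$. It is convex and Lipschitz on bounded sets. For the rest of this section, we assume the following.

- **(A1)** $d(x_n,x_{n+1})\to0$.
- **(A2)** For every $J$, every $J$-function $h$, and all $\eta,\tau>0$, there is $n_0$ such that $h(x_q)\le h(x_p)+\tau$ whenever $n_0\le p\le q$ and $g_k(x_n)\ge\eta$ for all $k\notin J$ and $p\le n\le q$.

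To describe late stretches of the sequence, we use the following notions. A *window* consists of an ultrafilter $\mathcal U$ on a countable set $I$ and mappings $\mu\le\nu$ from $I$ to $\mathbb N$ with $\lim_{\mathcal U}\mu=\infty$. Its *moments* are the mappings $t\colon I\to\mathbb N$ with $\mu\le t\le\nu$. Two moments are identified if they agree for almost all $i$. The moments are linearly ordered, and any two moments $s\le t$ define a subwindow $[s,t]$. Put

$$d(s,t)=\lim_{i\to\mathcal U}d(x_{s(i)},x_{t(i)}).$$

This pseudometric is complete on the moments of any window, since ultralimits are complete [21, I.5.53].

A moment $t$ determines the free ultrafilter $\omega_t=t_*\mathcal U$ on $\mathbb N$. We write $\theta(t),V(t),J(t),\Psi(t)$ for the objects associated with $\omega_t$, and $g_k(t)$ for $\lim_{n\to\omega_t}g_k(x_n)$. The functions $g_k$ are $1$-Lipschitz on moments. So is $\Psi$, as one sees by writing all the iterated limits along $\mathcal U$.

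**Lemma 8.** *Let $s\le t$ be moments with $J(s)=J(t)=J$, and suppose that $J(u)\subset J$ for all $u\in[s,t]$. Then $\Psi(t)\le\Psi(s)$. If equality holds, then $\theta(t)=\theta(s)$.*

**Proof.** For $k\notin J$, let $u(i)$ minimize $g_k(x_n)$ over $s(i)\le n\le t(i)$. Since $k\notin J(u)$, these minima have a positive limit. Thus there is $\eta>0$ such that, for almost all $i$, we have $g_k(x_n)\ge\eta$ whenever $k\notin J$ and $s(i)\le n\le t(i)$. By (A2),

$$E(\omega_t,\omega_1,\dots,\omega_m)\le E(\omega_s,\omega_1,\dots,\omega_m)$$

for all $\omega_1,\dots,\omega_m\in\{\omega_s,\omega_t\}$. By Lemma 6(ii), the order of the limits is irrelevant, so the same inequality holds in every variable. Changing the variables one at a time gives

$$E(\omega_t,\dots,\omega_t)\le E(\omega_t,\omega_s,\dots,\omega_s)\le E(\omega_s,\dots,\omega_s).$$

Hence $\Psi(t)\le\Psi(s)$. If equality holds, both inequalities are equalities for every $E$, and Lemma 7 applies. □

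A window *has $L$ jumps of size $\varepsilon$* if it contains moments $t_0\le\dots\le t_L$ with $d(t_{l-1},t_l)\ge\varepsilon$ for $1\le l\le L$. It is *wild* if, for some $\varepsilon>0$, it has $L$ jumps of size $\varepsilon$ for every $L$. It is *descending* if $\Psi$ is nonincreasing on its moments.

**Lemma 9.** *For every wild window $W$, there is $\varepsilon>0$ such that, for every $L$, some descending subwindow of $W$ has $L$ jumps of size $\varepsilon$.*

**Proof.** Suppose not. Then:

$(*)$ For each $\varepsilon>0$, the number of jumps of size $\varepsilon$ in descending subwindows of $W$ is bounded.

We show by induction on $|J|$ that a subwindow $[s,t]$ is descending if $J(u)\subset J$ for all its moments. For $J=\{0,\dots,N\}$, this says that $W$ is descending, contrary to $(*)$.

The hypothesis passes to subwindows, so it suffices to prove $\Psi(t)\le\Psi(s)$. For $J=\emptyset$, this is Lemma 8. Let $J\neq\emptyset$, and put $G=\max_{k\in J}g_k$.

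*Case 1: $G(u)>0$ for all $u\in[s,t]$.* By considering a moment that minimizes $G(x_n)$ for each $i$, we find $\eta>0$ with $G\ge2\eta$ on $[s,t]$. Put $t_0=s$. Let $t_{l+1}(i)$ be the first $n\in[t_l(i),t(i)]$ with $d(x_n,x_{t_l(i)})\ge\eta$, or $t(i)$ if there is none.

By (A1), every moment of $[t_l,t_{l+1}]$ is within $\eta$ of $t_l$. Hence one fixed $g_k$ with $k\in J$ is positive throughout $[t_l,t_{l+1}]$. By the induction hypothesis this window is descending, and therefore so is every $[s,t_l]$. Moreover, either $t_{l+1}=t$ or $d(t_l,t_{l+1})\ge\eta$. By $(*)$, $t_l=t$ for some $l$. Thus $[s,t]$ is descending.

*Case 2: $G(u)=0$ for some $u\in[s,t]$.* For $j\ge1$, let $s_j(i)$ be the first $n\in[s(i),u(i)]$ with $G(x_n)\le1/j$, or $u(i)$ if there is none. Then $s_1\le s_2\le\dots\le u$ and $G(s_j)\le1/j$. By (A1), either $s_j=s$ or $G\ge1/j$ on $[s,s_j]$. By Case 1, each $[s,s_j]$ is descending.

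By $(*)$, $\{s_j\}$ is a Cauchy sequence for $d$. Let $s^*\in[s,u]$ be a limit. By continuity, $G(s^*)=0$ and $\Psi(s^*)\le\Psi(s)$. Using last indices in $[u(i),t(i)]$ in the same way, we obtain $t^*\in[u,t]$ with $G(t^*)=0$ and $\Psi(t)\le\Psi(t^*)$. Now $J(s^*)=J(t^*)=J$, so Lemma 8 gives $\Psi(t^*)\le\Psi(s^*)$. Therefore $\Psi(t)\le\Psi(s)$. □

**Lemma 10.** *If $\{x_n\}$ does not converge, there is a window $[s,t]$ with $d(s,t)>0$ on which $\Psi$ is constant.*

**Proof.** Since $D$ is complete, there are indices $n_1<n_2<\cdots$ with $\inf_l d(x_{n_l},x_{n_{l+1}})>0$. The mappings $\mu(i)=n_i$ and $\nu(i)=n_{2i}$, with any free ultrafilter, define a wild window. Define the *rank* of a window as the least value of $\dim V(t)$ over its moments. Ranks are at most $\dim Y$, so we may choose a wild window $W$ of the largest possible rank $r$.

We need limits of windows. Let $W_j$ be windows with index sets $I_j$ and ultrafilters $\mathcal U_j$, and fix a free ultrafilter $\mathcal V$ on $\mathbb N$. On the disjoint union of the $I_j$, take the ultrafilter of the sets $A$ such that $A\cap I_j\in\mathcal U_j$ for $\mathcal V$-almost all $j$. With the endpoints of the $W_j$, it defines the *limit window*. A moment $t$ of this window is given by moments $t_j$ of the $W_j$, and

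$$d(s,t)=\lim_{j\to\mathcal V}d(s_j,t_j),\qquad\theta(t)=\lim_{j\to\mathcal V}\theta(t_j),\qquad V(t_j)\subset V(t)\ \text{ for almost all }j. \tag{5}$$

The inclusion holds because $\{n:c_n\in V(t)\}$ belongs to $\omega_{t_j}$ for almost all $j$. If each $W_j$ has $j$ jumps of a fixed size, then the limit window is wild.

Apply Lemma 9 to $W$. Since $0\le\Psi\le1$, a descending window with $j^2$ jumps has a subwindow with $j$ jumps on which $\Psi$ varies by at most $1/j$. Choose such subwindows $W_j$ of $W$, and let $W'$ be their limit. It is wild, and the number $\psi=\lim_{j\to\mathcal V}\Psi(t_j)$ does not depend on the moment $t$ of $W'$. We claim that

$$\Psi(t)=\psi\quad\text{for every moment $t$ of $W'$ with }\dim V(t)\le r. \tag{6}$$

Indeed, $\dim V(t_j)\ge r$ and $V(t)$ is irreducible, so (5) gives $V(t_j)=V(t)$ for almost all $j$. For these $j$, Lemma 6 expresses $E(\omega_{t_j},\dots,\omega_{t_j})$ and $E(\omega_t,\dots,\omega_t)$ by the same continuous function of the type. The series defining $\Psi$ converges uniformly, so (6) follows.

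Now apply Lemma 9 to $W'$, obtaining a size $\varepsilon'>0$. There is $L$ such that every window with $L$ jumps of size $\varepsilon'$ has rank at most $r$. Otherwise, by (5), a limit of windows would be wild and of rank greater than $r$.

Choose a descending subwindow of $W'$ with $2L+1$ jumps of size $\varepsilon'$, given by $t_0\le\dots\le t_{2L+1}$. By (6), both $[t_0,t_L]$ and $[t_{L+1},t_{2L+1}]$ contain a moment at which $\Psi=\psi$. Hence $\Psi$ is constant on $[t_L,t_{L+1}]$. □

**Lemma 11.** *Under (A1) and (A2), the sequence $\{x_n\}$ converges.*

**Proof.** Suppose not, and take $[s,t]$ from Lemma 10. Choose $u\in[s,t]$ such that $J(u)$ is minimal under inclusion. Choose $\eta>0$ smaller than $d(s,t)/2$ and smaller than $g_k(u)$ for every $k\notin J(u)$.

One endpoint of $[s,t]$ has distance greater than $\eta$ from $u$. Moving from $u(i)$ toward that endpoint, let $u'(i)$ be the first index $n$ with $d(x_n,x_{u(i)})\ge\eta$; it exists for almost all $i$. By (A1), $d(u,u')=\eta$, and every moment $v$ between $u$ and $u'$ satisfies $d(u,v)\le\eta$. Thus $J(v)\subset J(u)$, with equality by minimality. By Lemma 8, $\theta(v)$ has a constant value $\theta^*$ on this subwindow.

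Apply this to a moment that maximizes the distance from $\theta_n$ to $\theta^*$. It shows that the maximum of $d(x_n,c_n\theta^*)$, over $n$ between $u(i)$ and $u'(i)$, tends to $0$ along the ultrafilter. By (B1), the points $c\theta^*$ with $c\in Y$ have only finitely many mutual distances. By (A1), for almost all $i$, the point $c_n\theta^*$ is therefore the same for all $n$ between $u(i)$ and $u'(i)$. Hence $d(u,u')=0$, a contradiction. □

## 4. Iterative Schemes with Arbitrary Weights

We apply Lemma 11 to the scheme (1), beginning with the setting of [1].

**Theorem 1.** *Let $X$ be a closed convex subset of an algebraic spherical building such that $d(v,v')<\pi/2$ for all $v,v'\in X$. Let $f^0,\dots,f^N\colon X\to\,]-\infty,+\infty]$ be proper lower semicontinuous convex functions with a common minimizer. Let $T_n^k=R_{\lambda_n^kf^k}$, where $\lambda_n^k\ge a>0$.*

*Then, for every $x_1\in X$ and all weights $\alpha_n,\sigma_n^l\in[0,1]$, the sequence (1) converges strongly. Its limit minimizes every $f^k$ for which $\sum_nw_n^k=\infty$.*

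**Proof.** Let $z$ be a common minimizer, and normalize the functions so that $f^k(z)=0$. Put $r_0=d(x_1,z)<\pi/2$, and let $D$ be the closed ball in the building with center $z$ and radius $r_0$. For $\beta\ge0$, let $S^k_\beta\subset H$ be the cone over $\{f^k\le\beta\}$. It is closed and convex.

*Step 1: basic estimates.* Let $x\in X$, $p=T_n^kx$, and $r=d(x,p)$. The function $\varphi(t)=\tan t\sin t$ is strictly increasing, so $p$ is a nearest point to $x$ in $\{f^k\le f^k(p)\}$. The formula for $\rho$ then gives

$$P_{S^k_\beta}x=(\cos r)\,p,\qquad\text{where }\beta=f^k(p). \tag{7}$$

Applying (3) with $y=z$, we get $\cos d(x,z)\le\cos r\cos d(p,z)$. Hence the convex set $X\cap D$ is invariant under all $T_n^k$, and it contains $\{x_n\}$. With $\phi=-\cos d(\cdot,z)$, we also obtain

$$\phi(p)\le\phi(x)-(1-\cos r)\cos r_0\qquad(x\in X\cap D). \tag{8}$$

Let $x,y\in X\cap D$ and $\ell=d(x,y)>0$. Let $F(\sigma)$ be the right side of Lemma 1 divided by $\sin\ell$. Since $\sin(\sigma\ell)\ge\sigma\sin\ell$, we have $F\ge\cos r_0$. Thus $F''=-\ell^2F\le-\ell^2\cos r_0$, and

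$$\phi(\sigma x\oplus(1-\sigma)y)\le\sigma\phi(x)+(1-\sigma)\phi(y)-\tfrac12\sigma(1-\sigma)\ell^2\cos r_0. \tag{9}$$

By (2) and (8), $\{\phi(x_n)\}$ is nonincreasing, hence convergent, and

$$\sum_n\sum_kw_n^k(r_n^k)^2<\infty. \tag{10}$$

By Lemma 1, the function $1-\cos d(\cdot,x_n)$ is convex on $X$. Applying (2) to it gives

$$1-\cos d(x_{n+1},x_n)\le\sum_kw_n^k(1-\cos r_n^k)\to0.$$

This is (A1).

*Step 2: the functions $g_k$.* Define

$$g_k(x)=\inf_{y\in X}\{d(x,y)+f^k(y)\}. \tag{11}$$

This function is nonnegative and $1$-Lipschitz. By lower semicontinuity, it vanishes exactly at the minimizers of $f^k$. In the definition of $p=T_n^kx$, compare $p$ with $sz\oplus(1-s)p$ and let $s\downarrow0$. This gives $\lambda_n^kf^k(p)\le\varphi'(r)d(p,z)$, so

$$g_k(x_n)\le r_n^k+\frac{\pi}{2a}\varphi'(r_n^k).$$

Since $\varphi'(r)\to0$ as $r\to0$, for each $\eta>0$ there is $\eta'>0$ such that

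$$g_k(x_n)\ge\eta\quad\Longrightarrow\quad r_n^k\ge\eta'. \tag{12}$$

*Step 3: projections decrease $J$-functions.* Let $h$ be a $J$-function as in (4), and let $k\in J$. We show that

$$h(P_{S^k_\beta}x)\le h(x)\qquad(x\in H,\ \beta\ge0). \tag{13}$$

Choose $y_n\in X$ with $d(x_n,y_n)+f^k(y_n)\le g_k(x_n)+1/n$. Along each $\omega_i$, both $d(x_n,y_n)$ and $f^k(y_n)$ tend to $0$. We may therefore replace $x_{n_i}$ by $y_{n_i}$ in (4). If $\beta>0$, the projection fixes almost all $y_{n_i}$, and (13) follows from Lemma 3.

For $\beta=0$, write $p_\beta=P_{S^k_\beta}x$. If $0<\beta'<\beta$, then (3) gives

$$\rho(p_\beta,p_{\beta'})^2\le\rho(x,p_{\beta'})^2-\rho(x,p_\beta)^2.$$

The distances $\rho(x,p_\beta)$ are monotone in $\beta$ and bounded by $\rho(x,p_0)$. Hence $p_\beta$ converges as $\beta\downarrow0$. Its limit lies in $S_0^k$ and is no farther from $x$ than $p_0$, so it equals $p_0$. Continuity of $h$ proves (13).

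*Step 4: verification of (A2).* Let $C$ be a Lipschitz constant of $h$ on the unit ball of $H$. On $X\cap D$, put

$$\tilde h=h+\frac{C}{\cos r_0}\,\phi.$$

Let $x,y\in X\cap D$ and $\ell=d(x,y)$. Their convex combinations with weight $\sigma$ in $X$ and in $H$ lie on a unit circular arc and on its chord, in one flat sector. The arc, parametrized on $[0,1]$, has second derivative of norm $\ell^2$. The two points are therefore at distance at most $\frac12\sigma(1-\sigma)\ell^2$. The convexity of $h$ on $H$ and (9) now show that $\tilde h$ is convex on $X\cap D$.

For $k\in J$, (7) and (13) give $h(T_n^kx_n)\le h(x_n)+C(1-\cos r_n^k)$. With (8), this yields $\tilde h(T_n^kx_n)\le\tilde h(x_n)$. If $\tilde C$ is a Lipschitz constant of $\tilde h$, then (2) gives

$$\tilde h(x_{n+1})\le\tilde h(x_n)+\tilde C\sum_{k\notin J}w_n^kr_n^k.$$

Suppose that $g_k(x_n)\ge\eta$ for all $k\notin J$ and $p\le n\le q$. By (12),

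$$\tilde h(x_q)\le\tilde h(x_p)+\frac{\tilde C}{\eta'}\sum_{n\ge p}\sum_kw_n^k(r_n^k)^2. \tag{14}$$

By (10) and the convergence of $\{\phi(x_n)\}$, condition (A2) follows.

Lemma 11 shows that $\{x_n\}$ converges to a point $x_\infty\in X$. If $\sum_nw_n^k=\infty$, then (10) gives $\liminf_nr_n^k=0$. By (12), $g_k(x_\infty)=0$, so $x_\infty$ minimizes $f^k$. □

In the Euclidean case, no bound on the diameter is needed, and the operators need not come from functions.

**Theorem 2.** *Let $X$ be a closed convex subset of an algebraic Euclidean building. Suppose that one of the following conditions holds.*

(a) *$T_n^k$ is the Jost–Mayer resolvent of $\lambda_n^kf^k$, where $\lambda_n^k\ge a>0$ and $f^0,\dots,f^N$ are proper lower semicontinuous convex functions on $X$ with a common minimizer $z$.*

(b) *$T_n^k=T^k$, where $T^0,\dots,T^N\colon X\to X$ are nonexpansive mappings with a common fixed point $z$, and there is $b>0$ such that, for all $k$ and $x\in X$,*

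$$d(T^kx,z)^2\le d(x,z)^2-b\,d(x,T^kx)^2. \tag{15}$$

*Then, for every $x_1\in X$ and all weights $\alpha_n,\sigma_n^l\in[0,1]$, the sequence (1) converges strongly. If $\sum_nw_n^k=\infty$, its limit minimizes $f^k$ in case (a) and is fixed by $T^k$ in case (b).*

**Proof.** Here $H=B$. In case (a), $T_n^kx$ is the projection of $x$ onto $\{f^k\le f^k(T_n^kx)\}$. By (3), it satisfies (15) with $b=1$. Thus, in both cases, all $x_n$ and $T_n^kx_n$ lie in the ball $D$ with center $z$ and radius $r_0=d(x_1,z)$. Applying (2) to $d(\cdot,z)^2$ gives (10), and applying it to $d(\cdot,x_n)^2$ gives (A1). Let $h$ be a $J$-function for the functions $g_k$ chosen below.

In case (a), normalize $f^k(z)=0$ and define $g_k$ by (11). Step 2 above, with $\varphi(t)=t^2/2$, gives $g_k(x_n)\le(1+r_0/a)r_n^k$, so (12) holds. Step 3 applies with $S_\beta^k=\{f^k\le\beta\}$. It gives $h(T_n^kx_n)\le h(x_n)$ for $k\in J$.

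In case (b), put $g_k(x)=d(x,T^kx)/2$. This function is $1$-Lipschitz and satisfies (12). If $k\in J$, we may replace $x_{n_i}$ by $T^kx_{n_i}$ in (4). Lemma 3, applied to $T^kP_X$, again gives $h(T^kx_n)\le h(x_n)$.

In both cases, (2) yields (14) with $\tilde h=h$. Hence (A2) holds, and the sequence converges by Lemma 11. The assertion about the limit follows from (10) and (12) as before. □

By the CAT(0) inequality, condition (b) holds with $b=1$ for the mappings $T^k=\frac12I\oplus\frac12S^k$, whenever $S^0,\dots,S^N$ are nonexpansive and have a common fixed point.

## 5. Applications to the Image Recovery Problem

The image recovery problem asks for a common point of finitely many closed convex sets. Both kinds of resolvent reduce to the metric projection when the function is the indicator function of such a set. We obtain the following result.

**Theorem 3.** *Let $X$ be as in Theorem 1 or Theorem 2. Let $C_0,\dots,C_N$ be closed convex subsets of $X$ with a common point, and let $x_1\in X$.*

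(i) *For all weights in $[0,1]$, the sequence (1) with $T_n^k=P_{C_k}$ converges strongly. Its limit belongs to every $C_k$ for which $\sum_nw_n^k=\infty$.*

(ii) *For every mapping $\kappa\colon\mathbb N\to\{0,\dots,N\}$, the sequence*

$$x_{n+1}=P_{C_{\kappa(n)}}x_n$$

*converges strongly. Its limit belongs to every set that is used infinitely often.*

**Proof.** Assertion (i) is Theorem 1 or Theorem 2(a) for indicator functions. For (ii), take $\alpha_n=0$. For $l<N$, take $\sigma_n^l=1$ if $l=\kappa(n)$ and $\sigma_n^l=0$ otherwise. Then $U_n^0=P_{C_{\kappa(n)}}$ and $w_n^{\kappa(n)}=1$. □

Theorem 3 does not hold on all the spaces considered in [1]. A small closed ball about the origin of $\ell^2$ is a complete CAT(1) space of diameter less than $\pi/2$. Its intersections with the three subspaces of [5] violate (ii).

## 6. Conclusions

On closed convex subsets of algebraic buildings, with distances less than $\pi/2$ in the spherical case, the Mann-type scheme of Kasahara and Kimura converges strongly for arbitrary weights. We assumed that the functions have a common minimizer and that the resolvent parameters are bounded away from zero. The limit is a common minimizer as soon as every function receives infinite total weight. On these spaces, strong convergence therefore needs neither a Halpern-type anchor nor a rule governing the order of the operators.

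The algebraic structure was used to exchange limits and to bound the rank of a window. Our proof does not cover buildings over general skew fields or nondiscrete Euclidean buildings, and we leave these cases open.
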